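\documentclass{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\Lip}{Lip}
\allowdisplaybreaks

\title[Sharp translation invariance with or without pooling]{\textbf{Sharp translation invariance, with or without pooling, of deep convolutional networks based on the special affine Fourier transform}}
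\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The purpose of this paper is to determine how fast deep convolutional networks built on the special affine Fourier transform (SAFT) become translation invariant. The known rate at depth $k$ is $1/S_k$, where $S_k$ is the product of the first $k$ pooling factors. For non-negative nonlinearities, such as the modulus or ReLU, and low-pass atoms of order $\kappa$, we improve it to $(S_1^{2\kappa}+\dots+S_k^{2\kappa})^{-1/(2\kappa)}$, and we show that this is sharp. For frames of Gabor type, the estimate holds on all of $L^2$ and for all pooling factors. For wavelet frames, it holds on Sobolev spaces of any positive order whenever the pooling factors have a limit. In particular, invariance requires no pooling, even when the features retain the energy of the input. Finally, for general frames, we identify the obstruction to invariance without pooling. The results are new for the classical Fourier transform as well.
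\end{abstract}

\maketitle

\section{\textbf{Introduction}}

Abe and Sheridan \cite{AS} attached an integral operator to each area-preserving affine map of the time--frequency plane. It is now called the special affine Fourier transform (SAFT). In $n$ variables, its parameters form a set $\cA=\{a,b,c,d,p,q\}$ of vectors in $\R^n$ with $a_jd_j-b_jc_j=1$ and $b_j\neq0$, and
\begin{equation}\label{eq:saft}
\mathcal F_\cA f(\omega)=\frac{\eta_\cA(\omega)}{\sqrt{|b_1\cdots b_n|}}\,\widehat{\cC f}\Big(\frac{\omega-p}{b}\Big),\qquad \cC f=e^{\pi iQ}f,\qquad Q(x)=\sum_{j=1}^n\frac{a_jx_j^2}{b_j}.
\end{equation}
Here the division is coordinatewise, and $\eta_\cA$ is a unimodular chirp which plays no role below. The Fourier, fractional Fourier and Fresnel transforms are special cases. The associated translations and convolutions were studied by Biswas et al.\ \cite{BFR}.

Mallat \cite{Mallat} proved that wavelet scattering becomes translation invariant as the averaging window widens. Czaja et al.\ \cite{CKK} removed his admissibility condition for band-limited windows. Wiatowski and B\"olcskei \cite{WB} obtained invariance from depth instead. Let $s_k\geq1$ be the pooling factor of the $k$-th layer, and put $S_0=1$ and $S_k=s_1\cdots s_k$. If the output atoms satisfy $|\xi||\widehat{\varphi_k}(\xi)|\leq K$, their Theorem 1 gives, for the features of the $k$-th layer,
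\begin{equation}\label{eq:WB}
\|\Phi^k(T_tf)-\Phi^k(f)\|\leq\frac{2\pi K|t|}{S_k}\,\|f\|_2 .
\end{equation}
This gives no decay when $s_k\equiv1$, and pooling is described in \cite{WB} as necessary for this kind of invariance. Biswas et al.\ \cite{BMR} carried the theory over to the fractional Fourier transform. Ramakrishnan and Varrier \cite[Theorem 3.11]{RV} treated the SAFT. Their estimate contains $\sum_{j\leq k}s_j^{-2}$, and it is made small by choosing large pooling factors. To our knowledge, the order $1/S_k$ has not been improved for these networks, except through decay of the features themselves.

Such decay occurs when the output atom is not passed on to the next layer. It was studied by Waldspurger \cite{Wald}, Czaja and Li \cite{CL}, and F\"uhr and Getter \cite{FG}. Recently, Getter \cite{Getter} proved that the propagated energy tends to zero for every Parseval frame whose output atom has non-zero mean. In \cite[Definition 3.8]{RV}, as in networks used in practice, all channels are passed on. The features then need not decay, and energy decay cannot explain their invariance. A different mechanism is suggested by Luo et al.\ \cite{Luo}, who found that effective receptive fields grow like the square root of the depth. Tomasini et al.\ \cite{TPCW} studied its effect on sensitivity in a model with one positive filter.

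\subsection{Our contributions}
Our main result, Theorem \ref{thm:main}, replaces $S_k$ in \eqref{eq:WB}, for every SAFT, by
\begin{equation}\label{eq:sigma}
\sigma_k=\big(S_1^{2\kappa}+\dots+S_k^{2\kappa}\big)^{1/(2\kappa)} .
\end{equation}
Here $\kappa$ is the order of the low-pass atom, which is $1$ for the box function. The theorem covers all admissible non-negative nonlinearities. For frames of Gabor type, it holds for every $f\in L^2(\R^n)$ and all pooling factors. For wavelet frames, it requires some positive Sobolev regularity and pooling factors that converge in $[1,\infty]$. Theorem \ref{thm:lower} gives a matching lower bound.

The gain $\sigma_k/S_k$ tends to infinity whenever $s_k\to1$. Without pooling, the rate is $k^{-1/(2\kappa)}$, while the features of a Parseval modulus network keep asymptotically all the energy of the input. When $\inf_k s_k>1$, the quantities $\sigma_k$ and $S_k$ are comparable, so no gain in order is possible. The identity nonlinearity shows that some hypothesis beyond those of \cite{RV} is needed (Remark \ref{rem:identity}).

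In Section 2, we remove the chirps from the network. This corrects the phase in \cite[Theorem 3.11]{RV} and eliminates its non-decaying terms. It also gives an improved rate for average pooling with arbitrary nonlinearities. In Section 3, we derive a linear recursion with non-negative forcing for the autocorrelations along paths, and from it an inequality for selected sets of paths. Section 4 contains the sharp rate. In Section 5, we consider general frames, with no smoothness or decay assumption. We prove asymptotic invariance for all pooling factors under a non-resonance condition, together with a converse.

Two of our ingredients, the positivity of autocorrelations and the monotonicity of translation increments, are the basis of \cite{Getter}. Modulated test functions go back to \cite{Mallat}; see also \cite{Wald,CL}. Reading a path as a series of independent measurements of the frequency is an idea familiar from non-demolition measurements \cite{BB}. The passage from a dissipation inequality to a decay rate is in the spirit of Nash \cite{Nash}.

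We write $\widehat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$, $T_tf=f(\cdot-t)$, $D_sf=s^{n/2}f(s\,\cdot)$ and $\|f\|_{H^s}^2=\int(1+|\xi|^2)^s|\widehat f|^2d\xi$. Families of functions carry the $\ell^2(L^2)$ norm. The symbol $\asymp$ denotes equality up to positive constant factors.

\section{\textbf{SAFT networks in dechirped coordinates}}

Put $\tau_t=\cC^{-1}T_t\cC$. The $\cA$-translation, $\cA$-dilation and $\cA$-convolution of \cite{RV} are
\[
T_t^\cA=e^{\pi iQ(t)}\tau_t,\qquad D_s^\cA=\cC^{-1}D_s\cC,\qquad f\star_\cA g=|b_1\cdots b_n|^{-1/2}\,\cC^{-1}(\cC f*\cC g).
\]

\begin{definition}
A \emph{network} consists of the following data for each $k\geq1$:
\begin{itemize}
\item a countable family of atoms $\{g_\lambda:\lambda\in\Lambda_k\}\subset L^1\cap L^2(\R^n)$ and a number $B_k>0$ such that $\sum_{\lambda}\|f\star_\cA g_\lambda\|_2^2\leq B_k\|f\|_2^2$ for all $f$;
\item Lipschitz maps $\cM_k,P_k$ of $L^2(\R^n)$ which fix $0$, commute with every $\tau_t$, and satisfy the admissibility condition $B_k\max\{1,\Lip(\cM_k)^2\Lip(P_k)^2\}\leq1$;
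\item a pooling factor $s_k\geq1$ and an output atom $\varphi_{k-1}\in\{g_\lambda:\lambda\in\Lambda_k\}$.
\end{itemize}
The index sets are taken to be disjoint. For $\lambda\in\Lambda_k$, let $U[\lambda]f=D^\cA_{s_k}P_k\cM_k(f\star_\cA g_\lambda)$. For a path $q=(\lambda_1,\dots,\lambda_k)$ in $\Lambda^k=\Lambda_1\times\dots\times\Lambda_k$, let $U[q]=U[\lambda_k]\cdots U[\lambda_1]$. The \emph{features} and the \emph{translation defect} at depth $k$ are
\[
\Phi^k(f)=\big(U[q]f\star_\cA\varphi_k\big)_{q\in\Lambda^k},\qquad \Delta_k(f,t)=\|\Phi^k(\tau_tf)-\Phi^k(f)\| .
\]
\end{definition}

No lower frame bound is needed. Discarding the paths through output atoms, as in \cite{WB}, only decreases $\Delta_k$. Hence all our upper bounds for $\Delta_k$ hold under that convention too.

\begin{remark}\label{rem:phase}
In \cite{RV}, the maps $\cM_k$ and $P_k$ are assumed to commute with every $T_t^\cA$. They then commute with the scalar $T^\cA_{t/\sqrt2}T^\cA_{-t/\sqrt2}=e^{\pi iQ(t)}$, and hence with $\tau_t$. So our assumption is weaker, and under theirs
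\[
\Delta_k(f,t)=\|e^{-\pi iQ(t)}\Phi^k(T_t^\cA f)-\Phi^k(f)\| .
\]
The factor $e^{-\pi ikQ(t)}$ in \cite[Theorem 3.11]{RV} should be replaced by this one: the $j$-th layer sees the shift $t/S_{j-1}$, so the phases in \cite[Lemma 3.10]{RV} telescope. The modulus $\cM_kf=\cC^{-1}|\cC f|$ does not commute with all $T_t^\cA$ when $a\ne0$, but it satisfies our assumption. For it, $\Delta_k(f,t)=\|\Phi^k(T_t^\cA f)-\Phi^k(f)\|$ for $k\geq1$.
\end{remark}

For $\lambda\in\Lambda_k$, define the normalized frequency response
\[
G_\lambda=(B_k|b_1\cdots b_n|)^{-1/2}\,\widehat{\cC g_\lambda},\qquad\text{so that}\qquad |G_\lambda(\xi)|=B_k^{-1/2}|\mathcal F_\cA g_\lambda(p+b\xi)| .
\]
By Plancherel's theorem and continuity, $\sum_{\lambda\in\Lambda_k}|G_\lambda|^2\leq1$ everywhere. We write $G_k^\circ$ for the response of $\varphi_k$. For $q\in\Lambda^k$, put $h_q=D_{S_k}^{-1}\cC\,U[q]f$. In particular, $h_\emptyset=\cC f$.

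\begin{lemma}\label{lem:dechirp}
For each $k\geq0$, there is a non-expansive map $\cN_{k+1}$ of $L^2(\R^n)$, fixing $0$ and commuting with translations, such that
\begin{equation}\label{eq:rec}
h_{q\lambda}=\cN_{k+1}u_{q\lambda},\qquad \widehat{u_{q\lambda}}(\xi)=G_\lambda(S_k\xi)\widehat{h_q}(\xi),\qquad q\in\Lambda^k,\ \lambda\in\Lambda_{k+1}.
\end{equation}
The sums $\sum_{q\in\Lambda^k}\|h_q\|_2^2$ and $\sum_{q\in\Lambda^k}\|T_xh_q-h_q\|_2^2$ are non-increasing in $k\geq0$. Moreover,
\begin{equation}\label{eq:defect}
\Delta_k(f,t)^2=B_{k+1}\sum_{q\in\Lambda^k}\int4\sin^2(\pi t\cdot\xi)\,|G_k^\circ(S_k\xi)|^2\,|\widehat{h_q}(\xi)|^2\,d\xi .
\end{equation}
\end{lemma}

\begin{proof}
We have $\cC(U[q]f\star_\cA g_\lambda)=B_{k+1}^{1/2}D_{S_k}u_{q\lambda}$. So \eqref{eq:rec} holds with
\[
\cN_{k+1}u=D_{S_k}^{-1}\cC P_{k+1}\cM_{k+1}\cC^{-1}\big(B_{k+1}^{1/2}D_{S_k}u\big),
\]
and this map has the stated properties. Both monotonicity claims follow from \eqref{eq:rec} and $\sum|G_\lambda|^2\leq1$. By induction, replacing $f$ by $\tau_tf$ replaces $h_q$ by $T_th_q$. Plancherel's theorem now gives \eqref{eq:defect}.
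\end{proof}

\begin{remark}\label{rem:identity}
Suppose that $|\omega||\mathcal F_\cA\varphi_k(\omega)|\leq K_1$, as in \cite{RV}. Since $|\mathcal F_\cA\varphi_k|\leq1$, \eqref{eq:defect} gives
\[
\Delta_k(f,t)\leq\frac{2\pi(K_1+|p|)}{\min_j|b_j|}\,\frac{|t|}{S_k}\,\|f\|_2 .
\]
This removes the non-decaying terms of \cite[Theorem 3.11]{RV}, but it is just \eqref{eq:WB} in other coordinates. Its order cannot be improved without a further hypothesis. Indeed, take Parseval frames and $\cM_k=P_k=\mathrm{Id}$. Then $\sum_q|\widehat{h_q}|^2=|\widehat{\cC f}|^2$, so
\[
\sup_{\|f\|_2=1}\Delta_k(f,t)=\sup_\xi2|\sin(\pi t\cdot\xi/S_k)|\,|G_k^\circ(\xi)| .
\]
\end{remark}

A first improvement is available when the pooling operators average.

\begin{proposition}
Suppose that $B_k\Lip(\cM_k)^2\leq1$ and $P_kf=f\star_\cA\theta_k$, where $\theta_k\in L^1(\R^n)$ and $|\mathcal F_\cA\theta_k(p+b\xi)|^2\leq(1+|\xi|^2/K^2)^{-1}$ for all $k$. Then
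\[
\Delta_k(f,t)\leq\frac{2\pi K|t|}{(S_0^2+\dots+S_{k-1}^2)^{1/2}}\,\|f\|_2,\qquad k\geq1 .
\]
\end{proposition}

\begin{proof}
Let $e_k=\sum_{q\in\Lambda^k}\|h_q\|_2^2$ and $e_k'=\sum_{q\in\Lambda^k}\int|\xi|^2|\widehat{h_q}|^2d\xi$. The map $\cN_{j+1}$ is a non-expansive map fixing $0$, followed by a Fourier multiplier of modulus at most $(1+S_j^2|\xi|^2/K^2)^{-1/2}$. Hence $e_{j+1}+K^{-2}S_j^2e'_{j+1}\leq e_j$. Divide the second sum of Lemma \ref{lem:dechirp} by $|x|^2$ and let $x\to0$ along the axes. This shows that $e_k'$ is non-increasing. Thus $e_k'\sum_{j<k}S_j^2\leq K^2\|f\|_2^2$, and \eqref{eq:defect} gives $\Delta_k(f,t)^2\leq4\pi^2|t|^2e_k'$.
\end{proof}

This argument depends on a loss of energy in every layer. In the rest of the paper no energy need be lost, and the gain comes from the nonlinearity.

\section{\textbf{Propagation of the spectrum in rectifying networks}}

\begin{definition}
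A network is \emph{rectifying} if $\cC P_k\cM_kf\geq0$ for all $k$ and $f$. It is a \emph{Parseval modulus network} if $\cM_kf=\cC^{-1}|\cC f|$, $P_k=\mathrm{Id}$, $B_k=1$ and $\sum_{\lambda\in\Lambda_k}|G_\lambda|^2=1$ a.e., for all $k$.
\end{definition}

The modulus and the ReLU $f\mapsto\cC^{-1}\max\{\operatorname{Re}\cC f,0\}$ give rectifying networks whenever $\cC P_k\cC^{-1}$ preserves non-negativity.

Fix a rectifying network, an input $f$ and a positive number $\fm\geq\|f\|_2$. Add a letter to each index set, and write $\Lambda_k^*=\Lambda_k\cup\{*_k\}$. Define
\[
m_\lambda(\xi)=\tfrac12\big(|G_\lambda(S_k\xi)|^2+|G_\lambda(-S_k\xi)|^2\big)\quad(\lambda\in\Lambda_{k+1}),\qquad m_{*_{k+1}}=1-\sum_{\lambda\in\Lambda_{k+1}}m_\lambda .
\]
For each $\xi$, this is a probability distribution on $\Lambda_{k+1}^*$. We say that these letters are \emph{read at level $k$}. Put $h_q=0$ if the word $q$ contains an added letter. In the next lemma, any energy lost by the network is placed at frequency zero.

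\begin{lemma}\label{lem:measures}
There are even positive measures $\mu_q$, for $q\in\Lambda_1^*\times\dots\times\Lambda_k^*$ and $k\geq1$, with the following properties.
\begin{enumerate}
\item[(i)] $\mu_k:=\sum_{|q|=k}\mu_q$ is a probability measure, equal to $\fm^{-2}\sum_{q\in\Lambda^k}|\widehat{h_q}|^2d\xi$ away from the origin.
\item[(ii)] $\widehat{\mu_q}\geq0$.
\item[(iii)] $d_{q\lambda}:=\widehat{\mu_{q\lambda}}-\widehat{m_\lambda\mu_q}\geq0$, and $\sum_{|q|=k}\sum_\lambda d_{q\lambda}=\widehat{\mu_{k+1}}-\widehat{\mu_k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_q=\fm^{-2}|\widehat{h_q}|^2d\xi+c_q\delta_0$. This measure is even because $h_q$ is real. For $|q|=1$, take $c_q=0$, except that $c_{*_1}\geq0$ is chosen to make the total mass $1$. Then choose $c_{q\lambda}$ recursively so that $\mu_{q\lambda}(\R^n)=\int m_\lambda\,d\mu_q$. For an original letter $\lambda$, we have $\|h_{q\lambda}\|_2^2\leq\|u_{q\lambda}\|_2^2=\int m_\lambda|\widehat{h_q}|^2d\xi$. For an added letter, $h_{q\lambda}=0$. Hence $c_{q\lambda}\geq0$, and (i) follows.

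Since $h_q\geq0$, we have $\widehat{\mu_q}(x)=\fm^{-2}\langle T_xh_q,h_q\rangle+c_q\geq0$, which is (ii).

The measures $\mu_{q\lambda}$ and $m_\lambda\mu_q$ have equal mass, so
\begin{equation}\label{eq:d}
d_{q\lambda}(x)=\int(1-\cos2\pi x\cdot\xi)\,d(m_\lambda\mu_q-\mu_{q\lambda})(\xi).
\end{equation}
If $q\lambda$ contains an added letter, this is non-negative because $\mu_{q\lambda}$ is carried by the origin. Otherwise it equals $\frac12\fm^{-2}\big(\|T_xu_{q\lambda}-u_{q\lambda}\|_2^2-\|T_xh_{q\lambda}-h_{q\lambda}\|_2^2\big)$, which is non-negative by Lemma \ref{lem:dechirp}. The last identity in (iii) follows from $\sum_\lambda m_\lambda=1$.
\end{proof}

Let $W(x)=(1+|x|)^{-n-3}$. Since $\int W(x)(1-\cos2\pi x\cdot\xi)\,dx\asymp\min\{1,|\xi|\}^2$, we have
\begin{equation}\label{eq:N}
N_k(r):=\int W(x)\big(1-\widehat{\mu_k}(rx)\big)dx\asymp\int\min\{1,r|\xi|\}^2d\mu_k,\qquad r>0.
\end{equation}
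By (iii), $N_k(r)$ is non-increasing in $k$. Keeping only the added letter in (iii) and using \eqref{eq:d}, we also get
\begin{equation}\label{eq:star}
\int_{r|\xi|\geq1}m_{*_{k+1}}\,d\mu_k\leq C\big(N_k(r)-N_{k+1}(r)\big).
\end{equation}

The next lemma is our main tool. It says that if a linear cascade would produce negative autocorrelations on some set of paths, then $\widehat{\mu_k}$ must increase by a corresponding amount.

\begin{lemma}\label{lem:select}
Let $1\leq j<j'$. For each word $w\in\Lambda_{j+1}^*\times\dots\times\Lambda_{j'}^*$, let $\nu_w\geq0$ be an even function, with $\sup_w\|\nu_w\|_1<\infty$. Put $F_w=\widehat{\nu_w}$. For the proper prefixes $v$ of these words, define $F_v=\sum_\lambda m_\lambda F_{v\lambda}$ by backward recursion. Suppose that there is $W_0\in L^1(\R^n)$ such that, for every non-empty prefix or full word $v$, we have $F_v=\widehat{\phi_v}$ with $|\phi_v|\leq W_0$. Then
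\[
-\int F_\emptyset\,d\mu_j\leq\int W_0\,(\widehat{\mu_{j'}}-\widehat{\mu_j})\,dx .
\]
\end{lemma}

\begin{proof}
Let $I_i=\sum_{|q|=j}\sum_{|v|=i}\int F_v\,d\mu_{qv}$. These sums converge absolutely, since the $F_v$ are uniformly bounded. By Lemma \ref{lem:measures}(ii), $I_{j'-j}=\sum_{q,w}\int\nu_w\widehat{\mu_{qw}}\,dx\geq0$. By Lemma \ref{lem:measures}(iii),
\[
I_{i+1}-I_i=\sum_{q,v,\lambda}\int F_{v\lambda}\,d(\mu_{qv\lambda}-m_\lambda\mu_{qv})=\sum_{q,v,\lambda}\int\phi_{v\lambda}\,d_{qv\lambda}\,dx\leq\int W_0\,(\widehat{\mu_{j+i+1}}-\widehat{\mu_{j+i}})\,dx .
\]
Sum over $i$ and note that $I_0=\int F_\emptyset\,d\mu_j$.
\end{proof}

\section{\textbf{The sharp rate of translation invariance}}

\begin{definition}
Let $\kappa\geq1$ be an integer and let $K\geq1$. Each of the following conditions is understood to hold for all $k\geq0$ and $\xi\in\R^n$.
\begin{enumerate}
\item[(L)] The output atoms are \emph{low-pass of order $\kappa$} if
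\[
|\xi||G_k^\circ(\xi)|\leq K,\qquad K^{-1}\min\{1,|\xi|\}^{2\kappa}\leq1-|G_k^\circ(\xi)|^2\leq K|\xi|^{2\kappa},
\]
and $|G_k^\circ|^2$ has continuous derivatives, bounded by $K$, up to order $M=n+2\kappa+1$.
\item[(G)] The frames are \emph{of Gabor type} if there are points $z_\lambda\in\R^n$ such that
\[
\sum_{\lambda\in\Lambda_{k+1}:\ \min\{|\xi-z_\lambda|,|\xi+z_\lambda|\}>K}|G_\lambda(\xi)|^2\leq1-K^{-1}.
\]
\item[(W)] The frames are \emph{of wavelet type} if, for every integer $i\geq0$, there is a set $\Gamma\subset\Lambda_{k+1}$, independent of $\xi$, with $\sum_{\lambda\in\Gamma}|G_\lambda(\xi)|^2=|G_k^\circ(2^{-i}\xi)|^2$.
\end{enumerate}
\end{definition}

Condition (G) holds for the uniform covering frames of \cite{CL}, and it also allows atoms that are not band-limited. Examples are given at the end of this section.

\subsection{\textbf{Upper bounds}}
In this subsection, the network is rectifying and satisfies (L). We treat two cases together.
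\begin{itemize}
\item In case (G), put $\alpha=1$, $\fm=\|f\|_2$ and $X_k(y)=\min\{y,1/S_k\}$.
\item In case (W), fix $\alpha\in(0,1]$, and put $\fm=\|\cC f\|_{H^{\alpha/2}}$ and $X_k(y)=y$.
\end{itemize}
We assume that $0<\fm<\infty$. Unless stated otherwise, constants depend only on $n,\kappa,K,\alpha$. Recall that $|\xi|^\alpha$ is a constant multiple of $\int(1-\cos2\pi x\cdot\xi)|x|^{-n-\alpha}dx$. So in case (W), Lemma \ref{lem:dechirp} gives
\begin{equation}\label{eq:moment}
\int|\xi|^\alpha d\mu_{k+1}\leq\int|\xi|^\alpha d\mu_k\leq1 .
\end{equation}
Let $\ell_k$ be the even part of $|G_k^\circ|^2$. It obeys the bounds that (L) imposes on $|G_k^\circ|^2$.

\begin{lemma}\label{lem:product}
Let $I$ be a finite set of levels, and let $0<\rho_k\leq1$ satisfy $\sum_{k\in I}\rho_k^{2\kappa}\leq2$. Then all derivatives of $\prod_{k\in I}\ell_k(\rho_k\xi)$ of order at most $M$ are bounded by a constant.
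\end{lemma}

\begin{proof}
The function $1-\ell_k$ vanishes to order $2\kappa$ at the origin. By Taylor's theorem,
\[
|\partial^\beta\ell_k(\xi)|\leq C\min\{1,|\xi|\}^{\max\{2\kappa-|\beta|,0\}},\qquad1\leq|\beta|\leq M .
\]
Fix $\xi$, and put $y_k=1-\ell_k(\rho_k\xi)\in[0,1]$ and $y=\sum_{k\in I}y_k$. The last estimate and the lower bound in (L) give
\[
\big|\partial^\beta[\ell_k(\rho_k\xi)]\big|\leq C\big(\rho_k^{2\kappa}+\min\{1,\rho_k|\xi|\}^{2\kappa}\big)\leq C(\rho_k^{2\kappa}+y_k).
\]
An undifferentiated factor is at most $e^{-y_k}$. So in Leibniz's formula, the terms with exactly $i\leq M$ differentiated factors contribute at most $C(2+y)^ie^{i-y}$. This is bounded for $y\geq0$.
\end{proof}

We now group the levels according to a spatial scale $r\in2^\Z$. In case (G), call a level $k\geq1$ \emph{usable} if $S_k\leq r$, and put $r_k=S_k$. In case (W), all levels $k\geq1$ are usable, and $r_k$ is the largest of the numbers $2^{-i}S_k$, $i\geq0$, that does not exceed $r$. In both cases the usable levels form an initial interval. For each of them there is a set $\Gamma_k\subset\Lambda_{k+1}$ with
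\[
\sum_{\lambda\in\Gamma_k}m_\lambda(\xi)=\ell_k(r_k\xi).
\]
In case (G), this set consists of the output atom alone. Give a usable level the \emph{weight} $\omega_k(r)=(r_k/r)^{2\kappa}\leq1$, and give the other levels weight $0$.

Let $J=n+2$, and let $j$ be usable. Split the usable levels after $j$ into consecutive blocks, closing each block as soon as its weight reaches $1$. If $J$ blocks can be closed, then $j$ and the first $J$ blocks form the \emph{window} $[j,j')$, whose weight is less than $2J+1$. Otherwise we call $j$ \emph{terminal}. By considering the first terminal level, we see that the terminal levels have total weight less than $2J$.

Finally, let $Z_{j,r}=\{\xi:1\leq r|\xi|<2\}$, with one exception: in case (G), if $S_j\leq r<2S_j$, let $Z_{j,r}=\{\xi:r|\xi|\geq1\}$. As $r$ runs through the scales at which $j$ is usable, these sets partition $\R^n\setminus\{0\}$.

\begin{lemma}\label{lem:scale}
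Let $[j,j')$ be a window at scale $r$, and let $\vartheta(y)=y^{2\kappa J}e^{-\pi y^2}$. For every $L\geq1$,
\[
\mu_j(Z_{j,r})\leq CL^{n-2\kappa J}\int\vartheta(Lr|\xi|)\,d\mu_j+C_L\big(N_j(r)-N_{j'}(r)\big),
\]
where $C$ does not depend on $L$.
\end{lemma}

\begin{proof}
Let $\zeta_\lambda\in\R^n$, $\lambda\in\Lambda_{j+1}^*$, be points to be chosen later. Put
\[
\psi_\lambda(x)=e^{-\pi|x|^2/L^2}-e^{-\pi|x|^2}\cos(2\pi\zeta_\lambda\cdot x)\geq0 .
\]
Then
\[
\widehat{\psi_\lambda}(\xi)=L^ne^{-\pi L^2|\xi|^2}-\gamma_\lambda(\xi),\qquad\gamma_\lambda(\xi)=\tfrac12\big(e^{-\pi|\xi-\zeta_\lambda|^2}+e^{-\pi|\xi+\zeta_\lambda|^2}\big).
\]
Call a word $w=(\lambda_{j+1},\dots,\lambda_{j'})$ \emph{selected} if each of the $J$ blocks contains a level $k$ with $\lambda_{k+1}\notin\Gamma_k$. Put $\nu_w=r^{-n}\psi_{\lambda_{j+1}}(\cdot/r)$ for selected words, and $\nu_w=0$ for the others.

We check the hypothesis of Lemma \ref{lem:select}. If $v$ begins with $\lambda$, then $F_v(\xi)=\widehat{\psi_\lambda}(r\xi)\Pi_v(\xi)$. Here $\Pi_v(\xi)$ is the probability of obtaining a selected word when the remaining letters are drawn independently from the distributions $m_{\cdot}(\xi)$. It is a product of $J$ factors. Each factor is either $1$ or $1-\prod_{k\in I}\ell_k(r_k\xi)$, where $I$ is the possibly empty unread part of a block. By Lemma \ref{lem:product}, the derivatives of $F_v(\cdot/r)$ of order at most $M$ have $L^1$ norm at most $C_L$, uniformly in $v$ and $\zeta_\lambda$. Since $M\geq n+3$, the hypothesis holds with $W_0=C_Lr^{-n}W(\cdot/r)$.

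Let $I_1,\dots,I_J$ be the blocks, and put
\[
\Theta(\xi)=\sum_{\lambda\in\Lambda_{j+1}^*}m_\lambda(\xi)\gamma_\lambda(r\xi),\qquad\Pi(\xi)=\prod_{i=1}^J\Big(1-\prod_{k\in I_i}\ell_k(r_k\xi)\Big).
\]
Then $F_\emptyset=(L^ne^{-\pi L^2r^2|\xi|^2}-\Theta)\Pi$. Each block has weight in $[1,2)$. So (L) gives $\Pi\leq(2K)^J(r|\xi|)^{2\kappa J}$ everywhere, and $\Pi\geq(1-e^{-1/K})^J$ for $r|\xi|\geq1$. Lemma \ref{lem:select} now yields
\begin{equation}\label{eq:Theta}
\int_{r|\xi|\geq1}\Theta\,d\mu_j\leq CL^{n-2\kappa J}\int\vartheta(Lr|\xi|)\,d\mu_j+C_L\big(N_j(r)-N_{j'}(r)\big).
\end{equation}

If $Z_{j,r}$ is an annulus, take all $\zeta_\lambda=0$. Then $\Theta\geq e^{-4\pi}$ on $Z_{j,r}$, and we are done.

In the exceptional case, take $\zeta_\lambda=rz_\lambda/S_j$ for $\lambda\in\Lambda_{j+1}$, and $\zeta_{*_{j+1}}=0$. If $S_j\xi$ is within distance $K$ of $z_\lambda$ or $-z_\lambda$, then $\gamma_\lambda(r\xi)\geq c_0:=\frac12e^{-4\pi K^2}$. Applying (G) at $\pm S_j\xi$ gives $\Theta\geq c_0(K^{-1}-m_{*_{j+1}})$. The claim follows from \eqref{eq:Theta} and \eqref{eq:star}.
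\end{proof}

The first term on the right in Lemma \ref{lem:scale} can be absorbed after summing over all scales.

\begin{proposition}\label{prop:smooth}
Let $V_k(y)=X_k(y)^\alpha\min\{1,S_ky\}^{2\kappa}$. For every $k_0\geq1$,
\[
\sum_{k\geq k_0}\int V_k(|\xi|)\,d\mu_k\leq C\int X_{k_0}(|\xi|)^\alpha\,d\mu_{k_0}.
\]
\end{proposition}

\begin{proof}
Fix $k_1\geq k_0$, and let $\Sigma$ be the sum on the left restricted to $k\leq k_1$. It is finite, by \eqref{eq:moment} in case (W) and because $V_k\leq1$ in case (G).

First fix $r$. Multiply Lemma \ref{lem:scale} by $\omega_j(r)$ and sum over the non-terminal usable $j\in[k_0,k_1]$. The starting points of the windows containing a given level $k$ all lie in the first such window. Hence each difference $N_k(r)-N_{k+1}(r)$ is counted with total weight at most $2J+1$. For terminal $j\geq k_0$, we use $\mu_j(Z_{j,r})\leq CN_j(r)\leq CN_{k_0}(r)$ instead. We obtain
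\begin{equation}\label{eq:green}
\sum_{j=k_0}^{k_1}\omega_j(r)\mu_j(Z_{j,r})\leq CL^{n-2\kappa J}\sum_{j=k_0}^{k_1}\omega_j(r)\int\vartheta(Lr|\xi|)\,d\mu_j+C_LN_{k_0}(r).
\end{equation}

Now multiply by $r^{-\alpha}$ and sum over the scales at which $k_0$ is usable. These include all scales at which some $j\geq k_0$ is usable. For usable $j$, we have $r^{-\alpha}\omega_j(r)\asymp V_j(1/r)$. Also, $V_j$ is non-decreasing, and $V_j(uy)\leq u^{2\kappa+1}V_j(y)$ for $u\geq1$. On $Z_{j,r}$ we have $V_j(|\xi|)\leq V_j(2/r)$. This is true in the exceptional case too, since there $V_j$ is constant on $[1/S_j,\infty)$. So the left sides of \eqref{eq:green} add up to at least $c\Sigma$.

For the first term on the right, note that $2\kappa J>2\kappa+1$. Hence, for $y>0$,
\[
\sum_{r\in2^\Z}V_j(1/r)\vartheta(Lry)\leq V_j(Ly)\sum_{r\in2^\Z}\max\{1,(Lry)^{-1}\}^{2\kappa+1}\vartheta(Lry)\leq CL^{2\kappa+1}V_j(y).
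\]
For $y=0$, the left side vanishes.

For the last term, we use \eqref{eq:N} and the estimate $\sum_rr^{-\alpha}\min\{1,ry\}^2\leq CX_{k_0}(y)^\alpha$. Here the sum runs over dyadic $r\geq S_{k_0}$ in case (G), and over all dyadic $r$ in case (W). Altogether,
\[
\Sigma\leq CL^{n+2\kappa+1-2\kappa J}\,\Sigma+C_L\int X_{k_0}(|\xi|)^\alpha\,d\mu_{k_0}.
\]
The exponent of $L$ is $(n+1)(1-2\kappa)<0$. Choose $L$ so that the coefficient of $\Sigma$ on the right is at most $1/2$, and let $k_1\to\infty$.
\end{proof}

We need one more elementary fact. Recall that $\sigma_k$ was defined in \eqref{eq:sigma}.

\begin{lemma}\label{lem:seq}
Let $C_1\geq1$, and let $x_1,x_2,\ldots\geq0$ satisfy $x_k\leq C_1x_j$ for $j\leq k$. Suppose that $\sum_{k\geq j}S_k^{2\kappa}x_k^{2\kappa+\alpha}\leq C_1x_j^\alpha$ for all $j$. Then $x_k\leq C_2/\sigma_k$, where $C_2$ depends only on $C_1$ and $\kappa$.
\end{lemma}

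\begin{proof}
Fix $k$ with $x:=x_k/C_1>0$. The sets $A_i=\{j\leq k:2^ix\leq x_j<2^{i+1}x\}$, $i\geq0$, partition $\{1,\dots,k\}$. Applying the hypothesis at the first element of a non-empty $A_i$ gives $\sum_{j\in A_i}S_j^{2\kappa}\leq2C_1(2^ix)^{-2\kappa}$. Summing over $i$, we get $\sigma_k^{2\kappa}\leq4C_1x^{-2\kappa}$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Consider a rectifying network whose output atoms are low-pass of order $\kappa$. Let $k\geq1$ and $t\in\R^n$.
\begin{enumerate}
\item[(i)] If the frames are of Gabor type, then for arbitrary pooling factors $s_j\geq1$ and every $f\in L^2(\R^n)$,
\[
\Delta_k(f,t)\leq\frac{C\,|t|}{(S_1^{2\kappa}+\dots+S_k^{2\kappa})^{1/(2\kappa)}}\,\|f\|_2 ,
\]
where $C$ depends only on $n$, $\kappa$ and $K$.
\item[(ii)] Suppose that the frames are of wavelet type and that $(s_j)$ converges in $[1,\infty]$, as any monotone sequence does. Then, for each $\alpha\in(0,1]$, the same estimate holds with $\|\cC f\|_{H^{\alpha/2}}$ in place of $\|f\|_2$. The constant now also depends on $\alpha$ and $(s_j)$.
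\end{enumerate}
\end{theorem}

\begin{proof}
Let $E_k=\big(\int\min\{|\xi|,1/S_k\}^2d\mu_k\big)^{1/2}$. By \eqref{eq:defect} and (L), we have $\Delta_k(f,t)\leq2\pi K|t|\,\fm E_k$. So it suffices to prove that
\begin{equation}\label{eq:goal}
E_k\leq C/\sigma_k .
\end{equation}
For $j\leq k$, \eqref{eq:N} gives
\begin{equation}\label{eq:mono}
E_k^2\leq CS_k^{-2}N_k(S_k)\leq CS_k^{-2}N_j(S_k)\leq CE_j^2 .
\end{equation}
In both cases, $V_k(y)\geq S_k^{2\kappa}\min\{y,1/S_k\}^{2\kappa+\alpha}$. Hence Proposition \ref{prop:smooth} and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\sum_{k\geq j}S_k^{2\kappa}E_k^{2\kappa+\alpha}\leq C\int X_j(|\xi|)^\alpha\,d\mu_j .
\end{equation}

(i) The right side of \eqref{eq:jensen} is at most $CE_j$. So \eqref{eq:goal} follows from \eqref{eq:mono} and Lemma \ref{lem:seq}.

(ii) Constants may now depend on $(s_j)$. If $\lim s_j>1$, then $\sigma_k\leq CS_k$, and \eqref{eq:goal} follows from $E_k\leq1/S_k$. So assume that $s_j\to1$. Put $x_0=1$ and $x_k=(\int|\xi|^\alpha d\mu_k)^{1/\alpha}$ for $k\geq1$. This sequence is non-increasing by \eqref{eq:moment}. The region $|\xi|^\alpha\geq x_k^\alpha/2$ contributes at least half of the integral defining $x_k^\alpha$. Therefore Proposition \ref{prop:smooth} implies
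\begin{equation}\label{eq:x}
\sum_{k\geq j}x_k^\alpha\min\{1,S_kx_k\}^{2\kappa}\leq Cx_j^\alpha,\qquad j\geq1 .
\end{equation}

We claim that $S_kx_k$ is bounded. By \eqref{eq:x}, there is an integer $T\geq1$ such that $x_{j+T}\leq x_j/2$ whenever $S_ix_i>1$ for all $j\leq i\leq j+T$. Since $s_i\to1$, we have $S_k\leq C'2^{(k-j)/T}S_j$ for $0\leq j\leq k$. Suppose that $S_kx_k>1$, and let $j\geq0$ be the last index before $k$ with $S_jx_j\leq1$. Then
\[
S_kx_k\leq C'2^{(k-j)/T}\,2^{-\lfloor(k-j-1)/T\rfloor}S_jx_j\leq2C',
\]
which proves the claim. We may thus replace the minimum in \eqref{eq:x} by $S_kx_k$, and Lemma \ref{lem:seq} gives $x_k\leq C/\sigma_k$.

Given $k$, let $j$ be the least index with $\sigma_j^{2\kappa}\geq\frac12\sigma_k^{2\kappa}$. Then $\sum_{i=j}^kS_i^{2\kappa}\geq\frac12\sigma_k^{2\kappa}$ as well. By \eqref{eq:mono} and \eqref{eq:jensen},
\[
\sigma_k^{2\kappa}E_k^{2\kappa+\alpha}\leq Cx_j^\alpha\leq C\sigma_k^{-\alpha}.
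\]
This is \eqref{eq:goal}.
\end{proof}

The invariance in Theorem \ref{thm:main} is not due to a decay of the features.

\begin{corollary}\label{cor:energy}
Suppose that the network in Theorem \ref{thm:main} is a Parseval modulus network. Let $\fm$ be the norm of the input that appears in (i) or (ii), respectively. Then
\[
0\leq\|f\|_2^2-\|\Phi^k(f)\|^2\leq C\,(S_k/\sigma_k)^2\,\fm^2 .
\]
In particular, $\|\Phi^k(f)\|\to\|f\|_2$ if $s_k\to1$.
\end{corollary}

\begin{proof}
Here $\sum_{q\in\Lambda^k}\|h_q\|_2^2=\|f\|_2^2$. So the difference equals $\sum_q\int(1-|G_k^\circ(S_k\xi)|^2)|\widehat{h_q}|^2d\xi$, which is at most $K\fm^2S_k^2E_k^2$. Now apply \eqref{eq:goal}. If $s_k\to1$, then $S_{k-i}/S_k\to1$ for each fixed $i$, and so $\sigma_k/S_k\to\infty$.
\end{proof}

\subsection{\textbf{Lower bounds}}
Call an atom $g$ \emph{$\cA$-real} if $\cC g$ is real-valued, and put
\[
\Delta_k^{\sup}(t)=\sup\{\Delta_k(f,t):\|\cC f\|_{H^1}\leq1\}.
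\]
The norm used here dominates both norms in Theorem \ref{thm:main}.

\begin{lemma}\label{lem:test}
Consider a Parseval modulus network in which $\varphi_k$ is $\cA$-real, and let $\xi_0\neq0$. Let $Y_j$ be the set of those $\lambda\in\Lambda_{j+1}$ for which $g_\lambda$ is $\cA$-real and $|G_\lambda(S_j\xi_0)|\leq|G_\lambda(0)|$. Then
\[
\Delta_k^{\sup}(t)^2\geq\frac{\sin^2(\pi t\cdot\xi_0)}{1+|\xi_0|^2}\,|G_k^\circ(S_k\xi_0)|^2\prod_{j=0}^{k-1}\sum_{\lambda\in Y_j}|G_\lambda(S_j\xi_0)|^2 .
\]
\end{lemma}

\begin{proof}
Choose $0\leq u\in C_c^\infty(\R^n)$ with $\|u\|_2=1$. Put $u_R=D_{1/R}u$, and define $f_R$ by $\cC f_R=u_R\,(1+\cos2\pi\xi_0\cdot x)$. As $R\to\infty$,
\[
\|\cC f_R\|_{H^1}^2\to1+\tfrac12(1+|\xi_0|^2)\leq2(1+|\xi_0|^2).
\]
For $g\in L^1$ and fixed $\xi$, Plancherel's theorem shows that $(u_Re^{2\pi i\xi\cdot x})*g-\widehat g(\xi)u_Re^{2\pi i\xi\cdot x}\to0$ in $L^2$. Fix $q=(\lambda_1,\dots,\lambda_k)\in Y_0\times\dots\times Y_{k-1}$. By induction along $q$, there is a phase $\theta$ such that
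\[
h_q=u_R\big(A_q+A_q'\cos(2\pi\xi_0\cdot x+\theta)\big)+o(1)\quad\text{in }L^2,
\]
where $A_q=\prod_j|G_{\lambda_{j+1}}(0)|$ and $A_q'=\prod_j|G_{\lambda_{j+1}}(S_j\xi_0)|\leq A_q$. Indeed, after each convolution the main term is real and of constant sign, and the modulus is non-expansive. By \eqref{eq:defect}, the contribution of $q$ to $\Delta_k(f_R,t)^2$ tends to $2\sin^2(\pi t\cdot\xi_0)|G_k^\circ(S_k\xi_0)|^2(A_q')^2$. Sum over $q$, using Fatou's lemma, and normalize $f_R$. The normalization is allowed because the network is positively homogeneous.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider any Parseval modulus network whose output atoms are $\cA$-real and low-pass of order $\kappa$. For arbitrary pooling factors, $k\geq1$ and $|t|\leq\sigma_k$,
\[
\Delta_k^{\sup}(t)\geq\frac{|t|}{2\sqrt K\,\sigma_k}.
\]
Thus the order in both parts of Theorem \ref{thm:main} is attained by every such network to which that part applies.
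\end{theorem}

\begin{proof}
Let $t\neq0$, $\varepsilon=1/(2\sqrt K)$ and $\xi_0=\varepsilon t/(|t|\sigma_k)$. Since $|G_j^\circ(0)|=1$, the set $Y_j$ contains the index of $\varphi_j$. By (L),
\[
\prod_{j=0}^k|G_j^\circ(S_j\xi_0)|^2\geq1-K\sum_{j=0}^k(S_j|\xi_0|)^{2\kappa}\geq1-2K\varepsilon^{2\kappa}\geq\frac12 .
\]
Also $|\xi_0|\leq1$ and $\sin(\pi t\cdot\xi_0)\geq2\varepsilon|t|/\sigma_k$. Now apply Lemma \ref{lem:test}.
\end{proof}

In the following examples, we specify the functions $|b_1\cdots b_n|^{-1/2}\cC g_\lambda$, and we use the same frame in every layer.

\begin{example}
Take $e^{2\pi i\lambda\cdot x}\chi_{[0,1]^n}(x)$, $\lambda\in\Z^n$, with $\lambda=0$ as the output atom. Then $|G_\lambda(\xi)|^2=\prod_j\operatorname{sinc}^2(\xi_j-\lambda_j)$, and these functions sum to $1$. For large $K$, condition (L) holds with $\kappa=1$, and (G) holds with $z_\lambda=\lambda$. Hence, for the Parseval modulus network and every sequence of pooling factors,
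\[
\sup_{\|f\|_2=1}\|\Phi^k(T_t^\cA f)-\Phi^k(f)\|\asymp\frac{|t|}{\sqrt{S_1^2+\dots+S_k^2}},\qquad|t|\leq\sigma_k,
\]
with constants depending only on $n$. Without pooling, the order is $|t|/\sqrt k$, and $\|\Phi^k(f)\|^2\geq(1-C/k)\|f\|_2^2$. For $S_k=k^\gamma$, the order is $|t|k^{-\gamma-1/2}$, whereas \eqref{eq:WB} gives $|t|k^{-\gamma}$.
\end{example}

\begin{example}
Let $\phi$ and $\psi^e$, $e\in\{0,1\}^n\setminus\{0\}$, be the tensor-product Daubechies scaling function and wavelets with $\kappa$ vanishing moments. The Haar system is the case $\kappa=1$. Take the output atom $\phi$ together with the atoms $2^{in}\psi^e(2^ix)$, $i\geq0$. The identity $|\widehat\phi(\xi)|^2+\sum_e|\widehat{\psi^e}(\xi)|^2=|\widehat\phi(\xi/2)|^2$ gives (W) and the Parseval property.

In one variable, $\phi$ has compact support, $|\widehat\phi(\xi)|\leq C(1+|\xi|)^{-1}$, and $\widehat\phi(\xi)=\prod_{i\geq1}m_0(2^{-i}\xi)$. The mask satisfies $|m_0|\leq1$, and $1-|m_0(\xi)|^2\asymp|\xi|^{2\kappa}$ near $0$; see \cite[Chapters 6 and 7]{Daub}. These facts give (L), which passes to tensor products. Without pooling, the exact order on the unit ball of the norm $\|\cC f\|_{H^{\alpha/2}}$ is therefore $|t|k^{-1/(2\kappa)}$, for $|t|\leq k^{1/(2\kappa)}$. Thus more vanishing moments make the convergence slower.
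\end{example}

\section{\textbf{Translation invariance for general frames}}

We now drop (L), (G) and (W). We assume instead that all layers use the same atoms, the same bound $B_k$ and the same output atom. The maps $\cM_k$ and $P_k$ may still vary.

\begin{definition}
A frequency $\xi\neq0$ is a \emph{resonance} if $|G_\lambda(\xi)|^2+|G_\lambda(-\xi)|^2=2|G_\lambda(0)|^2$ for every $\lambda$. A bounded set $\mathcal B\subset L^2(\R^n)$ is \emph{equicontinuous} if $\sup_{f\in\mathcal B}\|\tau_xf-f\|_2\to0$ as $x\to0$.
\end{definition}

There is no resonance if some $\cC g_\lambda$ is non-negative and not identically zero. For the Meyer wavelet frame, on the other hand, every small $\xi\neq0$ is a resonance. Single functions and the ball $\{\|\cC f\|_{H^1}\leq1\}$ are equicontinuous.

\begin{theorem}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that the network is rectifying and has no resonance. Then, for every choice of pooling factors, every $t$ and every equicontinuous set $\mathcal B$,
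\[
\lim_{k\to\infty}\sup_{f\in\mathcal B}\Delta_k(f,t)=0 .
\]
In particular, $\Delta_k(f,t)\to0$ for every $f\in L^2(\R^n)$.
\item[(ii)] Conversely, consider a Parseval modulus network with $\cA$-real atoms, $\sum_\lambda|G_\lambda(0)|^2=1$ and $G^\circ(0)\neq0$. If $\xi_0$ is a resonance and $s_k\equiv1$, then $\inf_k\Delta_k^{\sup}(t)>0$ whenever $t\cdot\xi_0\notin\Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $S_k\to\infty$, then \eqref{eq:defect} gives $\Delta_k(f,t)\leq2\|f\|_2\sup_\xi|\sin(\pi t\cdot\xi/S_k)||G^\circ(\xi)|$. The supremum tends to $0$ by the Riemann--Lebesgue lemma. So assume that $S_k\to S<\infty$.

Let $\fm>0$ bound the norms in $\mathcal B$. By \eqref{eq:defect}, $\Delta_k(f,t)^2\leq2\fm^2(1-\widehat{\mu_k}(t))$. Suppose that the assertion fails. Then there are $\varepsilon>0$, $f_i\in\mathcal B$ and $k_i\geq i^2$ such that the measures $\mu_k^i$ associated with $f_i$ satisfy $1-\widehat{\mu^i_{k_i}}(t)\geq\varepsilon$.

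The numbers $N_k(1)$ are non-increasing and lie in $[0,\|W\|_1]$. So we can choose $j_i\in\{i,2i,\dots,i^2\}$ such that
\[
e_i:=\widehat{\mu^i_{j_i+i}}-\widehat{\mu^i_{j_i}}\quad\text{satisfies}\quad\int We_i\,dx\leq\|W\|_1/i .
\]
Since $0\leq e_i\leq1$ and $W>0$, it follows that $\int W'e_i\,dx\to0$ for every $W'\in L^1$.

By Lemma \ref{lem:dechirp}, $1-\widehat{\mu^i_{j_i}}(x)\leq\frac12\fm^{-2}\|\tau_xf_i-f_i\|_2^2$. These characteristic functions are thus equicontinuous at $0$, and so the measures are tight. Along a subsequence, $\mu^i_{j_i}$ converges weakly to a probability measure $\mu$. As $j_i\leq k_i$, we have $1-\widehat\mu(t)\geq\varepsilon$. We shall reach a contradiction by showing that $\mu=\delta_0$.

Fix an atom $g_\lambda$, and let $g$ be the even part of $|G_\lambda|^2$. Fix a continuous function $\chi:[0,1]\to[0,1]$ that vanishes near $g(0)$, an integer $R\geq1$ and a number $L\geq1$. Put $\psi(x)=e^{-\pi|x|^2/L^2}-e^{-\pi|x|^2}$. For $i\geq R$, we apply Lemma \ref{lem:select} between the levels $j_i$ and $j_i+R$ with
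\[
\nu_w=\chi\big(n_\lambda(w)/R\big)\,\psi ,
\]
where $n_\lambda(w)$ counts the occurrences of the chosen atom in $w$.

Each $F_v$ is the product of $\widehat\psi$ and a polynomial in the functions $g(S_k\,\cdot)$, $j_i\leq k<j_i+R$. These polynomials come from a finite list that does not depend on $i$. Now $g$ is the Fourier transform of an integrable function, and dilation and convolution are continuous on $L^1$. So the finitely many corresponding kernels converge in $L^1$ as $i\to\infty$. Hence the sum $W_i$ of their absolute values converges in $L^1$ to some $W_\infty$. Lemma \ref{lem:select} gives
\[
-\int F_\emptyset\,d\mu^i_{j_i}\leq\int W_ie_i\,dx\leq\|W_i-W_\infty\|_1+\int W_\infty e_i\,dx\longrightarrow0 .
\]
Moreover, $F_\emptyset$ converges uniformly to $\widehat\psi\cdot\chi_R(g(S\,\cdot))$, where $\chi_R$ is the $R$-th Bernstein polynomial of $\chi$. Let $i\to\infty$ and then $R\to\infty$. Since $\chi_R\to\chi$ uniformly, we obtain
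\[
\int\big(L^ne^{-\pi L^2|\xi|^2}-e^{-\pi|\xi|^2}\big)\chi(g(S\xi))\,d\mu(\xi)\geq0 .
\]
The function $\chi(g(S\xi))$ vanishes near $\xi=0$. So the contribution of the first Gaussian tends to $0$ as $L\to\infty$. It follows that $\chi(g(S\xi))=0$ for $\mu$-a.e.\ $\xi$. Since $\chi$ was arbitrary, $g(S\xi)=g(0)$ for $\mu$-a.e.\ $\xi$. This holds for each of the countably many atoms. As there is no resonance, $\mu=\delta_0$.

(ii) The atoms are $\cA$-real, so $|G_\lambda|$ is even, and $|G_\lambda(\xi_0)|=|G_\lambda(0)|$ for all $\lambda$. Lemma \ref{lem:test} gives
\[
\Delta_k^{\sup}(t)^2\geq\frac{\sin^2(\pi t\cdot\xi_0)\,|G^\circ(0)|^2}{1+|\xi_0|^2}
\]
for every $k$.
\end{proof}

\end{document}
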